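\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Minimax estimation of first hitting-time densities in multi-state models with homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the conditional density of a first hitting time from $n$ censored trajectories of a finite Markov chain whose rates are $\alpha$-H\"older functions of a covariate in $\mathbb{R}^p$. For $\alpha\le1$, Escobar-Bach, Popier and Sahin obtained a risk bound whose best order is $(\log n)^{3/2}n^{-2\alpha/(2\alpha+p)}$. We determine the minimax risk up to constants, for every $\alpha>0$, jointly in $n$ and in a bound $\tau$ on the mean absorption time. For fixed $\tau$ it is $n^{-2\alpha/(2\alpha+p)}$, and this rate is attained without knowledge of $\tau$. Over the whole H\"older class it is slower, and equals $n^{-\alpha/(\alpha+p)}$ when $\alpha\le2$. The results allow for cured individuals and need no moment of the follow-up length. They rest on an inequality valid for all finite chains: the $L^2$ distance between two hitting-time densities is at most $\sqrt2$ times the Hellinger distance between the transition rates.
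\end{abstract}

\textit{Some key words:} Survival analysis, multi-state model, phase-type distribution, perturbation bound, minimax rate.

\section{Introduction}

In many survival studies the event of interest comes at the end of a sequence of intermediate events, and the follow-up may stop before it occurs. Multi-state models describe such data by a jump process on a finite set \cite{AK02}. Their classical non-parametric estimator is due to Aalen and Johansen \cite{AJ78}. Bladt and Furrer \cite{BF23} introduced a kernel version for continuous covariates and proved consistency and asymptotic normality on compact intervals covered by the follow-up. When the process is a time-homogeneous Markov chain, short trajectories determine the law of the event time on the whole half-line. This law is of phase type, and it is defective if some individuals are cured \cite{BY26}. Maystre and Russo \cite{MR22} exploited the recursion that links the laws from different initial states, a property called temporal consistency.

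The closest work to ours is that of Escobar-Bach, Popier and Sahin \cite{EPS26}. They estimate the jump rate and the transition matrix by kernel smoothing with bandwidth $h$, and iterate the recursion $k$ times. Up to exponentially small terms, their Theorem 3.1 bounds the integrated quadratic risk of the resulting density at a covariate value $z$ by a multiple of
\begin{equation}\label{eq:old}
k^{3/2}\left(h^{2\alpha}+\frac1{nh^p}\right)+\frac{m_z^2r_z^{2k+1}}{1-r_z},\qquad 0<\alpha\le1,
\end{equation}
where $m_z$ and $r_z<1$ describe the geometric tail of the number of jumps. The last term forces $k$ to grow at least like $\log n$. The best order in \eqref{eq:old} is therefore $(\log n)^{3/2}n^{-2\alpha/(2\alpha+p)}$. The bound is not uniform over the H\"older class, in which $r_z$ can be arbitrarily close to one, and no lower bound is proved there.

Two other lines of work are relevant. In reinforcement learning, the accumulation of errors along a trajectory is controlled by the law of total variance \cite{AMK13}. This leads to nearly horizon-free bounds for expected rewards \cite{Ren21}, in particular when it is combined with the triangular discrimination \cite{Wang24}. We borrow both devices and apply them at each frequency of the hitting-time distribution. In density estimation, Patschkowski and Rohde \cite{PR16} showed for $\alpha\le2$ that a small value $\eps$ can be estimated with error $\eps\wedge(\eps/n)^{\alpha/(2\alpha+p)}$. The breakpoint $n^{-\alpha/(\alpha+p)}$, the use of a bandwidth depending on $\eps$ and the truncation of small estimates all appear in their work.

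\medskip
In this article we keep the loss of \cite{EPS26} and find the minimax risk. Let $\tau$ bound the mean time until the event or the cure occurs.
\begin{itemize}
\item[-] With the kernel estimators of \cite{EPS26}, we replace \eqref{eq:old} by $\min(\tau h^{2\alpha},h^\alpha)+(nh^p)^{-1}$ (Theorem \ref{th:kernel}). In general this uses a regularization in place of the truncation at $k$. If the cured states remain a closed set near $z$, it holds for their density estimator itself, for all large $k$.
\item[-] For all $\alpha>0$ and $p\ge1$, we prove matching upper and lower bounds, with constants that depend neither on $n$ nor on $\tau$ (Theorem \ref{th:minimax}). For $\alpha\le2$ the minimax risk is of order
\[
\min\left\{\tau^{\frac p{2\alpha+p}}n^{-\frac{2\alpha}{2\alpha+p}},\ n^{-\frac\alpha{\alpha+p}}\right\},
\]
and further regimes appear for $\alpha>2$. No moment of the follow-up length and no smoothness of the covariate density are needed. The jump rate may depend on the state if the jump times are recorded.
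\item[-] An estimator that does not use $\tau$ attains the exact rate over a polynomial range of $\tau$, and loses at most a logarithmic factor elsewhere. For $\alpha\le1$ we show that a logarithmic loss cannot be avoided (Theorem \ref{th:adapt}).
\end{itemize}
The main tool is Proposition \ref{prop:hell}, a perturbation inequality whose constant depends neither on the number of states nor on the time scales of the chain. Related sensitivity results concern invariant laws \cite{TVW15} and mean first-passage times \cite{BL26}. To our knowledge the inequality for densities is new.

\medskip
Section \ref{sec:model} describes the model and gives deterministic bounds that apply to any estimator of the rates. Section \ref{sec:kernel} constructs the estimators and states the risk bounds. The proofs and the technical lemmas are collected in Section \ref{sec:proof}.

\section{Model description and inference}\label{sec:model}

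\subsection{Model}

Let $\X$ be a set of $d$ states and let $A$ be a non-empty proper subset of terminal states. The covariate $Z\in\mathbb{R}^p$ has density $f_Z$. Given $Z=u$, the process $X$ is a Markov chain with jump times $0=E_0<E_1<\cdots$. Its jump chain $Y_i=X_{E_i}$ has an arbitrary initial law and transition matrix $p_u$, and self-transitions are allowed. The holding time at $x$ is exponential with parameter $\lambda_u(x)\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Put
\[
T=\inf\{t\ge0:X_t\in A\},\qquad S=\inf\{i\ge0:Y_i\in A\}.
\]
The trajectory is followed for $M=L\wedge S$ steps, where the integer $L$ is independent of the chain given $Z$. We write $\delta=\ind_{\{S\le L\}}$. We observe $n$ independent individuals, indexed by $j$, under one of two schemes.
\begin{itemize}
\item[(a)] The rate $\lambda_u(x)=\lambda_u$ does not depend on $x$, and we observe $(E_M,\delta,(Y_i)_{0\le i\le M},Z)$. This is the setting of \cite{EPS26}.
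\item[(b)] The rate may depend on $x$, and we also observe $E_1,\ldots,E_{M}$.
\end{itemize}
Fix a point $z$. The target is the density $f_T(\cdot,x,z)$ on $(0,\infty)$ of the possibly defective law of $T$ given $X_0=x$ and $Z=z$. It is zero for $x\in A$. As in \cite{EPS26}, the loss of an estimate $g$ is
\[
\I(g)=\int_0^\infty\sup_{x\in\X}\big(g(t,x)-f_T(t,x,z)\big)^2dt .
\]

\noindent\textbf{Notation}: $\P_u$ and $\E_u$ are conditional on $Z=u$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_2$ is the norm of $L^2(\mathbb{R}_+)$. We use the counts $N^{x,y}=\sum_{i=1}^M\ind_{\{Y_{i-1}=x,Y_i=y\}}$ and $N^x=\sum_yN^{x,y}$, and the convention $0/0=0$.

\subsection{Temporal consistency and stability}

A \emph{rate array} is a family $q$ of non-negative numbers $q(x,y)$ indexed by the pairs with $x\notin A$ and $y\ne x$. It defines a continuous-time chain in which the states of $A$ are absorbing. We denote by $f_q(\cdot,x)$ the density of its hitting time of $A$ from $x$. Thus $f_T(\cdot,\cdot,z)=f_{q_z}$, where $q_u(x,y)=\lambda_u(x)p_u(x,y)$. Put
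\[
\Delta(q,q')=\max_{x\in\X}\|f_q(\cdot,x)-f_{q'}(\cdot,x)\|_2,\qquad\text{so that}\qquad \I(f_q)\le d\,\Delta(q,q_z)^2 .
\]
The following result shows that errors in the rates do not accumulate along the recursion, however long the chain runs.

\begin{prop}\label{prop:hell}
For any two rate arrays on a finite state space,
\[
\Delta(q,q')^2\le2\sum_{x\notin A,\ y\ne x}\left(\sqrt{q(x,y)}-\sqrt{q'(x,y)}\right)^2 .
\]
\end{prop}

\begin{rem}
With two states and exit rates $\mu,\mu'\ge0$, the left-hand side is
\begin{equation}\label{eq:expo}
\int_0^\infty\big(\mu e^{-\mu t}-\mu'e^{-\mu't}\big)^2dt=\frac{(\mu-\mu')^2}{2(\mu+\mu')} .
\end{equation}
Its ratio to $(\sqrt\mu-\sqrt{\mu'})^2$ lies in $[1/2,1]$ and tends to $1$ as $\mu'\to\mu>0$. Hence the constant $2$ cannot be replaced by a number below $1$.
\end{rem}

\subsection{Absorbing set and absorption time}

Let $C(q)$ be the set of states from which $A$ cannot be reached. These are the cured states. A set $F\subset\X\setminus A$ is \emph{closed} for $q$ if $q(x,y)=0$ whenever $x\in F$ and $y\notin F$. The set $C(q)$ is closed. Let $\tau(q)<\infty$ be the largest mean hitting time of $A\cup C(q)$ over all initial states. We write $C_z=C(q_z)$ and $\tau_z=\tau(q_z)$.

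A bound on the absorption time reduces the influence of small rates. To express this, define for $\eps\ge0$
\[
D_\eps(q,q')=\sum_{x\notin A,\ y\ne x}\frac{(q(x,y)-q'(x,y))^2}{q(x,y)+q'(x,y)+\eps}.
\]

\begin{prop}\label{prop:closed}
Let $F\subset\X\setminus A$, possibly empty, be closed for both $q$ and $q'$. Suppose that under $q$ the mean hitting time of $A\cup F$ is at most $\tau\in(0,\infty)$ from every state. Then $\Delta(q,q')^2\le4d\,D_{1/\tau}(q,q')$.
\end{prop}

Closedness for $q'$ is needed. By \eqref{eq:expo}, a spurious rate $\mu'$ from an absorbing cured state to $A$ costs $\mu'/2$, which is linear in the error. We remove this effect by freezing the states in which the estimated chain stays too long. Let $(P'_t)$ be the semigroup of $q'$. For $\tau\in(0,\infty)$, let $q'^{[\tau]}$ be obtained from $q'$ by setting to zero the rows indexed by
\begin{equation}\label{eq:freeze}
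F=\left\{x\notin A:\ \int_0^{4d\tau}P'_t(x,x)\,dt>2\tau\right\}.
\end{equation}
For $\tau=\infty$ we set $q'^{[\infty]}=q'$.

\begin{prop}\label{prop:freeze}
There is a constant $\kappa_d$, depending only on $d$ and of polynomial growth, such that for all rate arrays $q,q'$ and all $\tau\in(0,\infty]$ with $\tau\ge\tau(q)$,
\[
\Delta\big(q,q'^{[\tau]}\big)^2\le\kappa_d\,D_{1/\tau}(q,q').
\]
\end{prop}

\begin{rem}
None of our estimators needs to know $A$. They all give rate zero out of a state from which no transition is observed, and into a state to which no transition is observed. The elements of $A$ outside $A_n=\{Y^{(j)}_{M_j}:\delta_j=1\}$ are therefore disconnected in the estimated chain. Computing with $A_n$ or with $A$ gives the same density, so we use $A$ throughout.
\end{rem}

\section{Kernel based approach}\label{sec:kernel}

Our assumptions concern the closed ball $\mathcal B$ with centre $z$ and radius $\rho\in(0,1]$. Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$.

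\paragraph{Assumption $(\mathcal H)$:} For $x\notin A$ and $y\in\X$, the functions $u\mapsto\lambda_u(x)$ and $u\mapsto p_u(x,y)$ are $\ell$ times differentiable on $\mathcal B$. Their partial derivatives of orders $1,\ldots,\ell$ are bounded by $C_H>0$, and those of order $\ell$ are $(\alpha-\ell)$-H\"older with constant $C_H$.

\paragraph{Assumption $(\mathcal D)$:} There is $a>0$ such that $f_Z(u)\le1/a$ and $f_Z(u)\P_u(N^x\ge1)\ge a$ for all $u\in\mathcal B$ and $x\notin A$.

\medskip
The constants in $\lesssim$, $\gtrsim$ and $\asymp$, the positive constants denoted by $c$, and the meaning of ``$n$ large enough'' depend only on $d,p,\alpha,\rho,a,C_H,\lambda_{\min},\lambda_{\max}$, unless stated otherwise. They never depend on $\tau$.

\begin{rem}
The hypotheses of \cite[Theorem 3.1]{EPS26} imply $(\mathcal H)$ and $(\mathcal D)$ on a small ball, because $\P_u(N^x\ge1)\ge\E_u[N^x]^2/\E_u[L^2]$. We read those hypotheses as they are used in their proof. The lower bound on $\E_u[N^x]$ concerns $x\notin A$, the moments of $L$ are conditional on $Z$, and $L$ is conditionally independent of the whole chain.
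\end{rem}

\subsection{Local constant estimators}

We first recall the estimators of \cite{EPS26} under scheme (a). Let $K$ vanish outside the unit ball and lie between two positive constants on it. With $K_j=K((z-Z_j)/h)$, they are
\[
\lambda_{n,z}=\left(\frac{\sum_jK_jE^{(j)}_{M_j}/M_j}{\sum_jK_j}\vee\frac1{\lambda_{\max}}\right)^{-1},\qquad
p_{n,z}(x,y)=\frac{\sum_jK_jN_j^{x,y}}{\sum_jK_jN_j^x}.
\]
Let $c_{n,0}=\ind_A$ and $c_{n,i}(x)=\ind_{\{x\notin A\}}\sum_yp_{n,z}(x,y)c_{n,i-1}(y)$. Their density estimator is
\[
f^{(k)}_{T,n}(t,x)=\sum_{i=1}^kc_{n,i}(x)\frac{\lambda_{n,z}^it^{i-1}e^{-\lambda_{n,z}t}}{(i-1)!}.
\]
For $k=\infty$ it equals $f_{q_n}$, where $q_n=\lambda_{n,z}p_{n,z}$.

\begin{theorem}\label{th:kernel}
Consider scheme (a), with $M\ge1$ almost surely. Assume $(\mathcal H)$ with $\alpha\le1$, $(\mathcal D)$, and $\E_u[L^2]\le C_L$ on $\mathcal B$. For $n\ge1$, $0<h\le\rho$ and $\tau\in[1\vee\tau_z,\infty]$, put
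\[
\Psi=\min(\tau h^{2\alpha},h^\alpha)+\frac1{nh^p}.
\]
The following bounds hold, with constants that also depend on $K$ and $C_L$.
\begin{itemize}
\item[(i)] $\E\big[\I(f_{q_n^{[\tau]}})\big]\lesssim\Psi$.
\item[(ii)] If $C_z$ is closed for $q_u$ for every $u\in\mathcal B$ and $\tau<\infty$, then $\E\big[\I(f^{(k)}_{T,n})\big]\lesssim\Psi+e^{-ck/\tau}$ for all $1\le k\le\infty$.
\end{itemize}
\end{theorem}

Part (ii) covers models without cure and models whose cured states do not depend on the covariate. The tuning $h\asymp n^{-1/(2\alpha+p)}$, $k\asymp n^\gamma$ then gives the rate $n^{-2\alpha/(2\alpha+p)}$ for every $\gamma>0$, whereas \eqref{eq:old} loses the factor $n^{3\gamma/2}$. Part (i) gives the same rate in general.

\subsection{Minimax rates}

To reach higher smoothness and drop the condition on $L$, we use local polynomials and keep only the first visit of each individual to each state. Fix $x\notin A$ and put $I_j=\ind_{\{N_j^x\ge1\}}$. If $I_j=1$, let $V_j$ be the state that follows the first visit to $x$. Let $W_j$ be $E^{(j)}_{M_j}/M_j$ under scheme (a), and the first holding time at $x$ under scheme (b).

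The tuning is expressed through a level $\eps$, the size of the transition probabilities for which the estimator is designed. Put $\beta=\alpha\wedge2$ and define $h_\eps$ and $v_\eps$ by
\begin{equation}\label{eq:h}
J(h,\eps)=\int_0^h\frac{s^{p-1}}{\eps+s^\beta}\,ds,\qquad nh_\eps^{2\alpha}J(h_\eps,\eps)=1,\qquad v_\eps=\frac{h_\eps^{2\alpha}}\eps .
\end{equation}
Let $\eps_n$ be the unique solution of $v_\eps=\eps$ (see Lemma \ref{lem:rate}).

We fit a polynomial on each dyadic shell around $z$. Let $\Pi$ be the vector of monomials of degree at most $\ell$ on $\mathbb{R}^p$, and set
\[
\Pi_{j,r}=I_j\ind_{\{r/2<\|Z_j-z\|\le r\}}\,\Pi\Big(\frac{Z_j-z}r\Big),\qquad
\Sigma_r=\frac1{nr^p}\sum_{j=1}^n\Pi_{j,r}\Pi_{j,r}^\top,\qquad
w_{j,r}=\frac{\Pi(0)^\top\Sigma_r^{-1}\Pi_{j,r}}{nr^p},
\]
with $w_{j,r}=0$ if $\Sigma_r$ is singular. Let $r_0=(\log^2n/n)^{1/p}$ and $\mathcal R_\eps=\{r\in2^{\mathbb Z}:r_0\le r<2h_\eps\}$. The fits are averaged with weights inversely proportional to their worst-case variances at level $\eps$:
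\[
w_j=\frac1\Lambda\sum_{r\in\mathcal R_\eps}\frac{r^p}{\eps+r^\beta}\,w_{j,r},\qquad\Lambda=\sum_{r\in\mathcal R_\eps}\frac{r^p}{\eps+r^\beta}.
\]
Let $\hat p_\eps(x,y)$ be the projection of $\sum_jw_j\ind_{\{V_j=y\}}$ onto $[0,1]$, and put
\[
\hat\lambda_\eps(x)=\Big(\lambda_{\max}^{-1}\vee\sum_jw_jW_j\Big)^{-1},\qquad\hat q_\eps(x,y)=\hat\lambda_\eps(x)\hat p_\eps(x,y).
\]

We now define the rate $R_n(\tau)$. Let $\theta_n=n^{\beta/(2\alpha+p-\beta)}$. For $\tau\le\theta_n$, put
\[
R_n(\tau)=\tau^{\frac p{2\alpha+p}}\,n^{-\frac{2\alpha}{2\alpha+p}}.
\]
For $\theta_n<\tau\le\infty$, put
\[
R_n(\tau)=\begin{cases}
n^{-\alpha/(\alpha+p)}&\text{if }\alpha\le2,\\[2pt]
\min\{\sqrt\tau/n,\ n^{-2/3}\}&\text{if }\alpha>2,\ p=1,\\[2pt]
\min\{\tau/(n\log(e\tau/\theta_n)),\ (n\log n)^{-1/2}\}&\text{if }\alpha>2,\ p=2,\\[2pt]
\min\{\tau n^{-2\alpha/(2\alpha+p-2)},\ n^{-\alpha/(2\alpha+p-2)}\}&\text{if }\alpha>2,\ p\ge3,
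\end{cases}
\]
where each minimum equals its second term if $\tau=\infty$.

Fix either observation scheme. Let $\mathcal M(\tau)$ be the class of models on $(\X,A)$ that satisfy $(\mathcal H)$, $(\mathcal D)$ and $\tau_z\le\tau$. Put $\tau_{\min}=1\vee(2/\lambda_{\max})$. For the lower bounds we take $a\le\min\{|\mathcal B|,1/(d|\mathcal B|)\}$, where $|\mathcal B|$ is the volume of the ball, so that the uniform design is allowed.

\begin{theorem}\label{th:minimax}
Let $\alpha>0$ and $p\ge1$. For $n$ large enough and every $\tau\in[\tau_{\min},\infty]$,
\[
\inf_{\hat f}\ \sup_{\mathcal M(\tau)}\ \E\left[\int_0^\infty\sup_{x\in\X}\big(\hat f(t,x)-f_T(t,x,z)\big)^2dt\right]\asymp R_n(\tau),
\]
where the infimum is over all estimators. The upper bound is attained by $f_{\hat q_\eps^{[\tau]}}$ with $\eps=\eps_n\vee\tau^{-1}$.
\end{theorem}

For $\alpha\le1$, the models in the lower bound satisfy the hypotheses of \cite[Theorem 3.1]{EPS26}. Hence no estimator achieves the rate $n^{-2\alpha/(2\alpha+p)}$ uniformly under those hypotheses, even up to logarithms. The best uniform rate is $n^{-\alpha/(\alpha+p)}$. By Theorem \ref{th:kernel}(i) with $\tau=\infty$, it is attained by $f^{(\infty)}_{T,n}$ with the smaller bandwidth $h\asymp n^{-1/(\alpha+p)}$.

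\subsection{Unknown absorption time}

Let $\bar\eps_n=\eps_n\log^2n$ and $\mathcal G=2^{\mathbb Z}\cap[\bar\eps_n,1]$. For each pair $(x,y)$, say that $\eps\in\mathcal G$ is \emph{accepted} if $\hat p_\eps(x,y)\ge\eps$. Put $\check p(x,y)=\hat p_{\hat\eps}(x,y)$, where $\hat\eps$ is the largest accepted level, and $\check p(x,y)=0$ if there is none. Finally let $\check q(x,y)=\hat\lambda_1(x)\check p(x,y)$. This estimator uses only $\alpha$ and $\lambda_{\max}$, and involves no freezing.

\begin{theorem}\label{th:adapt}
\begin{itemize}
\item[(i)] For $n$ large enough and every $\tau\in[\tau_{\min},\infty]$,
\[
\sup_{\mathcal M(\tau)}\E[\I(f_{\check q})]\lesssim R_n(\tau)+\min(\bar\eps_n,\tau\bar\eps_n^2)\lesssim R_n(\tau)\log^4n .
\]
For any fixed $\gamma\in(0,1)$, this risk is $\lesssim R_n(\tau)$ simultaneously for all $\tau\in[\tau_{\min},\theta_n^\gamma]$, with a constant that also depends on $\gamma$.
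\item[(ii)] Let $\alpha\le1$. Any sequence of estimators whose maximal risk over $\mathcal M(\tau_{\min})$ is $O(R_n(\tau_{\min}))$ has maximal risk $\gtrsim(\log n)^{\alpha/(\alpha+p)}R_n(\infty)$ over $\mathcal M(\infty)$, for all but finitely many $n$.
\end{itemize}
\end{theorem}

In particular, $f_{\check q}$ has risk $O(n^{-2\alpha/(2\alpha+p)})$ in every fixed model satisfying $(\mathcal H)$ and $(\mathcal D)$. We do not determine the exact power of the logarithm in Theorem \ref{th:adapt} or the best dependence on $d$, and we treat $\alpha$ as known.

\section{Proof}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:hell}}

For a rate array $q$, let $Qg(x)=\sum_{y\ne x}q(x,y)(g(y)-g(x))$ for $x\notin A$, let $Qg=0$ on $A$, and let $P_t=e^{tQ}$. Fix $\sigma>0$. For $s=\sigma+\mathrm i\omega$, define
\[
\phi_s(x)=\E\big[e^{-sT}\ind_{\{T<\infty\}}\,\big|\,X_0=x\big],\qquad
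G_s(x,y)=\int_0^\infty e^{-st}P_t(x,y)\,dt\quad(x,y\notin A).
\]
Then $|\phi_s|\le1$ and $\phi_s=1$ on $A$. Conditioning on the first jump gives $Q\phi_s=s\phi_s$ outside $A$, which is the temporal consistency relation. The matrix $G_s$ is the inverse of the block of $s-Q$ indexed by $\X\setminus A$. Let primes refer to a second array. The function $\phi'_s-\phi_s$ vanishes on $A$ and satisfies $(s-Q)(\phi'_s-\phi_s)=(Q'-Q)\phi'_s$ outside $A$. Hence, for $x\notin A$,
\begin{equation}\label{eq:res}
\phi'_s(x)-\phi_s(x)=\sum_{y\notin A}G_s(x,y)\,(Q'-Q)\phi'_s(y).
\end{equation}
We need two estimates.

\paragraph{Total variance.} Put $\Gamma_s(y)=\sum_{y'\ne y}q(y,y')|\phi_s(y')-\phi_s(y)|^2$. Outside $A$,
\[
Q|\phi_s|^2=\Gamma_s+2\,\mathrm{Re}\big(\overline{\phi_s}\,Q\phi_s\big)=\Gamma_s+2\sigma|\phi_s|^2\ge\Gamma_s .
\]
Moreover $\int_0^tP_{t'}Q|\phi_s|^2dt'=P_t|\phi_s|^2-|\phi_s|^2\le1$ for every $t$. It follows that
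\begin{equation}\label{eq:var}
\sum_{y\notin A}G_\sigma(x,y)\Gamma_s(y)\le1\qquad\text{for every }\omega\in\mathbb{R}.
\end{equation}

\paragraph{Square integral of the resolvent.} Let $g(t)=e^{-\sigma t}P_t(x,y)$ and $U(t)=\int_t^\infty g$. We have $P_{t+t'}(x,y)\ge P_t(x,y)P_{t'}(y,y)$, and the strong Markov property gives $G_\sigma(y,y)\ge G_\sigma(x,y)=U(0)$. Thus $U(t)\ge g(t)U(0)$, and $U(0)\int g^2\le\int gU=U(0)^2/2$. By Plancherel's identity,
\begin{equation}\label{eq:green}
\frac1{2\pi}\int_{\mathbb{R}}|G_{\sigma+\mathrm i\omega}(x,y)|^2d\omega=\int_0^\infty g(t)^2dt\le\frac12G_\sigma(x,y).
\end{equation}

\paragraph{Interpolation.} Let $b=\sqrt{q'}-\sqrt q$ and $b_y^2=\sum_{y'\ne y}b(y,y')^2$. For $\eta\in[0,1]$ consider the array $q^\eta=(\sqrt q+\eta b)^2$, with associated objects $\phi^\eta,G^\eta,\Gamma^\eta$. These are smooth in $\eta$, and $\partial_\eta q^\eta=2b\sqrt{q^\eta}$. By \eqref{eq:res},
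\[
\partial_\eta\phi^\eta_s(x)=2\sum_{y\notin A}G^\eta_s(x,y)\sum_{y'\ne y}b(y,y')\sqrt{q^\eta(y,y')}\,\big(\phi^\eta_s(y')-\phi^\eta_s(y)\big).
\]
Apply the Cauchy--Schwarz inequality in $y'$, then in $y$, and use \eqref{eq:var}:
\[
|\partial_\eta\phi^\eta_s(x)|^2\le4\Big(\sum_{y\notin A}|G^\eta_s(x,y)|\,b_y\sqrt{\Gamma^\eta_s(y)}\Big)^2
\le4\sum_{y\notin A}b_y^2\,\frac{|G^\eta_s(x,y)|^2}{G^\eta_\sigma(x,y)} .
\]
Terms with $G^\eta_\sigma(x,y)=0$ vanish throughout. By \eqref{eq:green},
\[
\frac1{2\pi}\int_{\mathbb{R}}|\partial_\eta\phi^\eta_{\sigma+\mathrm i\omega}(x)|^2d\omega\le2\sum_{y\notin A}b_y^2 .
\]
For $x\notin A$, the function $\omega\mapsto\phi_{\sigma+\mathrm i\omega}(x)$ is the Fourier transform of $e^{-\sigma t}f_q(t,x)$. Minkowski's inequality for the integral over $\eta$ and Plancherel's identity give
\[
\int_0^\infty e^{-2\sigma t}\big(f_{q'}(t,x)-f_q(t,x)\big)^2dt\le2\sum_{y\notin A}b_y^2 .
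\]
We conclude by monotone convergence as $\sigma\downarrow0$.

\subsection{Proof of Proposition \ref{prop:closed}}

Setting the rows of $F$ to zero in both arrays changes neither the densities nor the hitting time of $A\cup F$, and it does not increase $D_{1/\tau}$. We may therefore assume that these rows vanish.

Call a pair $(x,y)$ small if $q(x,y)+q'(x,y)\le1/\tau$, and large otherwise. Split $D_{1/\tau}(q,q')=D^{\rm s}+D^{\rm l}$ accordingly. Let $\bar q$ equal $q'$ on small pairs and $q$ on large pairs. On a large pair,
\[
(\sqrt q-\sqrt{q'})^2\le\frac{(q-q')^2}{q+q'}\le\frac{2(q-q')^2}{q+q'+1/\tau}.
\]
So Proposition \ref{prop:hell} gives $\Delta(\bar q,q')^2\le4D^{\rm l}$.

Next put $m_y=\sum_{y'\ne y}|\bar q(y,y')-q(y,y')|$. Then $m_y=0$ on $F$, and $\sum_ym_y^2\le(d-1)(2/\tau)D^{\rm s}$. By \eqref{eq:res}, the transforms for $\bar q$ and $q$ differ at $x\notin A$ by at most $2\sum_ym_y|G_s(x,y)|$. Since $\sum_{y\notin A\cup F}G_\sigma(x,y)\le\tau$, Plancherel's identity and \eqref{eq:green} yield
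\[
\int_0^\infty e^{-2\sigma t}\big(f_{\bar q}(t,x)-f_q(t,x)\big)^2dt\le2\Big(\sum_{y\notin A\cup F}m_y\sqrt{G_\sigma(x,y)}\Big)^2\le2\tau\sum_ym_y^2\le4(d-1)D^{\rm s}.
\]
Letting $\sigma\downarrow0$, we obtain
\[
\Delta(q,q')\le2\sqrt{(d-1)D^{\rm s}}+2\sqrt{D^{\rm l}}\le2\sqrt{d\,(D^{\rm s}+D^{\rm l})}.
\]

\subsection{Proof of Proposition \ref{prop:freeze}}

Separating the pairs with $q+q'\le\eps$ from the others shows that
\begin{equation}\label{eq:split}
D_0(q,q')\le2D_\eps(q,q')+d^2\eps\qquad\text{for all }\eps\ge0.
\end{equation}
Proposition \ref{prop:hell} gives $\Delta(q,q')^2\le2D_0(q,q')$, which settles the case $\tau=\infty$. Let $\tau<\infty$, $t_0=4d\tau$ and $D=D_{1/\tau}(q,q')$. Note that $D_{1/t_0}(q,q')\le4dD$. Let $F$ be the set \eqref{eq:freeze}.

\paragraph{Case $F\subset C(q)$.} Let $\zeta$ be the hitting time of $A\cup F$ under $q'$. Its law is the same under $q'^{[\tau]}$. For $y\notin A\cup F$ and any $x$, the strong Markov property gives
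\[
\int_0^{t_0}P'_t(x,y)\,dt\le\int_0^{t_0}P'_t(y,y)\,dt\le2\tau .
\]
Hence $\E[\zeta\wedge t_0]\le2d\tau=t_0/2$ and $\P(\zeta>t_0)\le1/2$ from every state. The Markov property at the multiples of $t_0$ then gives $\E[\zeta]\le\sum_{i\ge0}2^{-i}t_0/2=t_0$.

Let $q^\circ$ be $q$ with the rows of $F$ set to zero. As $F\subset C(q)$, we have $f_{q^\circ}=f_q$. Proposition \ref{prop:closed}, with $q'^{[\tau]}$ as its first array, gives
\[
\Delta(q,q'^{[\tau]})^2\le4d\,D_{1/t_0}(q'^{[\tau]},q^\circ)\le16d^2D .
\]

\paragraph{Case $F\not\subset C(q)$.} We first show that freezing has a small cost. For $y\in F$, integrate the inequality $f_{q'}(t'+t,y)\ge P'_{t'}(y,y)f_{q'}(t,y)$ over $t'$. This gives $f_{q'}(t,y)\le1/(2\tau)$ for all $t$. Now $f_{q'}(\cdot,x)-f_{q'^{[\tau]}}(\cdot,x)$ is the density of $T$ on the event that $F$ is visited before $A$. By the strong Markov property it is at most $1/(2\tau)$, and its integral is at most one. Thus $\Delta(q',q'^{[\tau]})^2\le1/(2\tau)$, and \eqref{eq:split} gives
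\begin{equation}\label{eq:case2}
\Delta(q,q'^{[\tau]})^2\le4D_0(q,q')+\frac1\tau\le8D+\frac{4d^2+1}\tau .
\end{equation}

It remains to bound $1/\tau$ by a multiple of $D$. Take $x\in F\setminus C(q)$. Under $q$, the chain does not return to $x$ after entering $A\cup C(q)$, so $\int_0^\infty P_t(x,x)dt\le\tau$. Therefore
\begin{equation}\label{eq:gap}
\int_0^{t_0}\big(P'_t(x,x)-P_t(x,x)\big)dt>\tau .
\end{equation}
Add two absorbing states $\dagger$ and $\ddagger$ to both chains. Put rate $1/t_0$ from $x$ to $\dagger$, and rate $1/t_0$ from every other element of $\X$ to $\ddagger$. From any element of $\X$, the hitting time of $\{\dagger,\ddagger\}$ has mean $t_0$. The densities of the hitting time of $\dagger$ from $x$ are $t_0^{-1}e^{-t/t_0}P_t(x,x)$ and $t_0^{-1}e^{-t/t_0}P'_t(x,x)$. Proposition \ref{prop:closed}, with terminal set $\{\dagger\}$ and closed set $\{\ddagger\}$, gives
\[
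\frac1{e^2t_0^2}\int_0^{t_0}\big(P'_t(x,x)-P_t(x,x)\big)^2dt\le4(d+2)D_{1/t_0}(q,q')\le16d(d+2)D .
\]
By \eqref{eq:gap} and the Cauchy--Schwarz inequality, the integral is at least $\tau^2/t_0$. Hence $1/\tau\le16e^2d(d+2)(4d)^3D$, and \eqref{eq:case2} completes the proof.

\subsection{Technical lemmas}

We use Bernstein's inequality \cite[Chapter 2]{BLM13} in the following form. If the $\xi_j$ are independent and centred, with $|\xi_j|\le b$ and $\sum_j\E[\xi_j^2]\le V$, then
\[
\P\Big(\Big|\sum_j\xi_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).
\]
The first lemma reduces the risk to the errors of the individual parameters.

\begin{lem}\label{lem:plug}
Let $\tau\in[1,\infty]$ and $\eps,v>0$, with either $\eps=1/\tau$ or $\eps\le v$. Let $\hat q(x,y)=\hat\lambda(x)\hat p(x,y)$, where $0\le\hat\lambda\le\lambda_{\max}$ and $0\le\hat p\le1$. Suppose that an event $\Omega$ satisfies $\P(\Omega^c)\lesssim v$ and, for all $x\notin A$ and $y\neq x$,
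\[
\E\big[(\hat\lambda(x)-\lambda_z(x))^2\ind_\Omega\big]\lesssim v,\qquad
\E\big[(\hat p(x,y)-p_z(x,y))^2\ind_\Omega\big]\lesssim(p_z(x,y)+\eps)v .
\]
Then $\E[D_{1/\tau}(q_z,\hat q)]\lesssim v$.
\end{lem}

\begin{proof}
For each pair, $|\hat q-q_z|\le\lambda_{\max}|\hat p-p_z|+p_z|\hat\lambda-\lambda_z|$ and $q_z\ge\lambda_{\min}p_z$. Hence $\E[D_\eps(q_z,\hat q)\ind_\Omega]\lesssim v$. On $\Omega^c$ we use $D_\eps(q_z,\hat q)\le d^2\lambda_{\max}$. This proves the claim if $\eps=1/\tau$. If $\eps\le v$, apply $D_{1/\tau}\le D_0$ and \eqref{eq:split}.
\end{proof}

\begin{lem}\label{lem:rate}
The function $\eps\mapsto h_\eps$ is increasing and $\eps\mapsto v_\eps$ is decreasing. The equation $v_\eps=\eps$ has a unique solution $\eps_n$, and $h_\eps^\alpha\le\eps$ for $\eps\ge\eps_n$. For $n$ large enough, we have $\eps_n\lesssim1/\theta_n$, $v_1\gtrsim1/n$, and
\[
h_\eps\asymp(\eps/n)^{1/(2\alpha+p)}\quad\text{for }\eps\ge1/\theta_n,\qquad
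v_{\eps_n\vee\tau^{-1}}\asymp R_n(\tau)\quad\text{for }\tau\in[1,\infty].
\]
\end{lem}

\begin{proof}
The function $J$ increases in $h$ and decreases in $\eps$, so $h_\eps$ is well defined and increasing. The product $\eps J(h,\eps)$ increases in both arguments, so $v_\eps=1/(n\eps J(h_\eps,\eps))$ is decreasing. The equation $v_\eps=\eps$ means $h_\eps^\alpha=\eps$, that is, $n\eps^2J(\eps^{1/\alpha},\eps)=1$. The left-hand side increases continuously from $0$ to $\infty$, so there is exactly one solution. For $\eps\ge\eps_n$ we have $v_\eps\le\eps_n\le\eps$, which gives $h_\eps^\alpha\le\eps$.

Put $\xi=h_\eps\eps^{-1/\beta}$. A change of variables turns \eqref{eq:h} into
\[
\xi^{2\alpha}J(\xi,1)=(\eps\theta_n)^{-(2\alpha+p-\beta)/\beta},\qquad v_\eps=\frac1{n\eps^{p/\beta}J(\xi,1)} .
\]
If $\eps\gtrsim1/\theta_n$, then $\xi\lesssim1$ and $J(\xi,1)\asymp\xi^p$. This gives
\[
h_\eps\asymp(\eps/n)^{1/(2\alpha+p)},\qquad v_\eps\asymp\eps^{-p/(2\alpha+p)}n^{-2\alpha/(2\alpha+p)}.
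\]
When $\alpha\le2$, the level $\eps_n$ corresponds to $\xi=1$. Hence $\eps_n\asymp1/\theta_n=n^{-\alpha/(\alpha+p)}$, and the proof is complete in this case.

Let $\alpha>2$. At $\eps=1/\theta_n$ we have $v_\eps/\eps\asymp\eps^{\alpha-2}\to0$, so $\eps_n<1/\theta_n$ for large $n$. If $\eps<1/\theta_n$, then $\xi>1$, and $J(\xi,1)$ is of order $1$, $\log(e\xi)$ or $\xi^{p-2}$ according as $p=1$, $p=2$ or $p\ge3$. In these three cases,
\[
v_\eps\asymp\frac1{n\sqrt\eps},\qquad v_\eps\asymp\frac1{n\eps\log(e/(\eps\theta_n))},\qquad v_\eps\asymp\frac{n^{-2\alpha/(2\alpha+p-2)}}\eps .
\]
Solving $v_\eps=\eps$ shows that $\eps_n$ is of order $n^{-2/3}$, $(n\log n)^{-1/2}$ and $n^{-\alpha/(2\alpha+p-2)}$ respectively. For $p=2$ we used $\theta_n=n^{1/\alpha}$ with $1/\alpha<1/2$. Since $v_{\eps_n\vee\tau^{-1}}=\min(v_{1/\tau},\eps_n)$ for finite $\tau$, the result follows.
\end{proof}

\begin{lem}\label{lem:weights}
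Assume $(\mathcal D)$ and fix $x\notin A$. For $n$ large enough, there is an event $\Omega_x$, determined by $(Z_j,I_j)_{j\le n}$ and of probability at least $1-1/n$, on which the following holds for all $\eps\in[\eps_n,1]$. The weights $w_j$ vanish if $\|Z_j-z\|>2h_\eps$, they satisfy $\sum_jw_jg(Z_j)=g(z)$ for every polynomial $g$ of degree at most $\ell$, and
\[
\sum_j|w_j|\lesssim1,\qquad|w_j|\lesssim\frac{\eps v_\eps}{\eps+\|Z_j-z\|^\beta}.
\]
\end{lem}

\begin{proof}
For large $n$ we have $2h_\eps\le2h_1\le\rho$ and $\eps_n\log^2n\le1/2$. For $r\le\rho$, Assumption $(\mathcal D)$ shows that $\E[\Sigma_r]$ lies between $a$ and $1/a$ times the positive definite matrix $\int_{1/2<\|u\|\le1}\Pi(u)\Pi(u)^\top du$. Each entry of $nr^p\Sigma_r$ is a sum of independent variables bounded by one, with total variance $\lesssim nr^p$. By Bernstein's inequality, all eigenvalues of $\Sigma_r$ are $\asymp1$ outside an event of probability $\lesssim e^{-cnr^p}$. There are $O(\log n)$ dyadic radii in $[r_0,\rho]$, and each has $nr^p\ge\log^2n$. Let $\Omega_x$ be the event that the eigenvalue bounds hold for all of them.

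On $\Omega_x$, each family $(w_{j,r})_j$ reproduces polynomials, because $\sum_jw_{j,r}\Pi_{j,r}^\top=\Pi(0)^\top$. Also $|w_{j,r}|\lesssim1/(nr^p)$. The diagonal entry of $\Sigma_r$ for the constant monomial shows that $O(nr^p)$ of these weights are non-zero, so $\sum_j|w_{j,r}|\lesssim1$.

Next,
\[
J(r_0,\eps)\le\frac{r_0^p}\eps=v_\eps(\log^2n)\,J(h_\eps,\eps)\le\frac12J(h_\eps,\eps).
\]
In particular $r_0<h_\eps$, and the intervals $(r/2,r]$, $r\in\mathcal R_\eps$, cover $[r_0,h_\eps]$. The part of the integral $J$ over $(r/2,r]$ is at most $4r^p/(\eps+r^\beta)$. Hence $\Lambda\ge J(h_\eps,\eps)/8=1/(8n\eps v_\eps)$. Each $Z_j$ lies in at most one shell, which gives the bound on $|w_j|$. The other claims hold because $(w_j)$ is a convex combination of the families $(w_{j,r})$.
\end{proof}

\begin{lem}\label{lem:mse}
Assume $(\mathcal H)$ and $(\mathcal D)$. Let $x\notin A$, $y\in\X$ and $\pi=p_z(x,y)$. For $n$ large enough and $\eps\in[\eps_n,1]$,
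\[
\E\big[(\hat p_\eps(x,y)-\pi)^2\ind_{\Omega_x}\big]\lesssim(\pi+\eps)v_\eps,\qquad
\E\big[(\hat\lambda_\eps(x)-\lambda_z(x))^2\ind_{\Omega_x}\big]\lesssim v_\eps .
\]
If moreover $\eps\ge\bar\eps_n$, then $\P\big(\Omega_x\cap\{|\hat p_\eps(x,y)-\pi|>(\pi+\eps)/3\}\big)\le2e^{-c\log^2n}$.
\end{lem}

\begin{proof}
Let $\nu=\inf\{i:Y_i=x\}$. Then $\{N^x\ge1\}=\{\nu<L\wedge S\}$ is determined by $L$ and by the chain up to step $\nu$. We condition on $(Z_j,I_j)_{j\le n}$, which leaves the individuals independent. If $I_j=1$, the strong Markov property and the independence of $L$ show that $V_j$ has law $p_{Z_j}(x,\cdot)$. Under scheme (b) they also show that $W_j$ is exponential with parameter $\lambda_{Z_j}(x)$. Under scheme (a), given in addition $L_j$ and the jump chain, $W_j$ is an average of $M_j\ge1$ independent such variables. In both schemes, $W_j$ has mean $1/\lambda_{Z_j}(x)$ and variance at most $\lambda_{\min}^{-2}$.

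Work on $\Omega_x$. Since $\lambda_u(x)\ge\lambda_{\min}$, the function $u\mapsto1/\lambda_u(x)$ has the smoothness required in $(\mathcal H)$, with another constant. By Taylor's formula and Lemma \ref{lem:weights}, the conditional biases of $\sum_jw_j\ind_{\{V_j=y\}}$ and $\sum_jw_jW_j$, as estimators of $\pi$ and $1/\lambda_z(x)$, are $\lesssim h_\eps^\alpha=\sqrt{\eps v_\eps}$.

For $u\in\mathcal B$, non-negativity and the cancellation of the linear Taylor terms give
\[
p_u(x,y)\le p_u(x,y)+p_{2z-u}(x,y)\lesssim\pi+\|u-z\|^\beta\le\frac{\pi+\eps}\eps\big(\eps+\|u-z\|^\beta\big).
\]
Lemma \ref{lem:weights} therefore yields
\[
\sum_jw_j^2\,p_{Z_j}(x,y)\lesssim(\pi+\eps)v_\eps,\qquad\max_j|w_j|\lesssim v_\eps,\qquad\sum_jw_j^2\lesssim v_\eps .
\]
The first and third inequalities bound the two conditional variances. Projection onto $[0,1]$ does not increase the error. The map $m\mapsto(\lambda_{\max}^{-1}\vee m)^{-1}$ is $\lambda_{\max}^2$-Lipschitz and sends $1/\lambda_z(x)$ to $\lambda_z(x)$. This proves the two moment bounds.

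If $\eps\ge\bar\eps_n$, then $v_\eps\le\eps_n\le\eps/\log^2n$. The bias is thus at most $\eps/12$ for large $n$. By Bernstein's inequality, a deviation of $(\pi+\eps)/4$ from the conditional mean has probability at most $2e^{-c(\pi+\eps)/v_\eps}\le2e^{-c\log^2n}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:kernel}}

By $(\mathcal D)$ and $N^x\le L$, the variables $K_j$ and $K_jN_j^x$, $x\notin A$, have means $\gtrsim h^p$ and second moments $\lesssim h^p$. Let $\Omega$ be the event that each of the sums $\sum_jK_j$ and $\sum_jK_jN_j^x$ is at least half its mean. Chebyshev's inequality gives $\P(\Omega^c)\lesssim1/(nh^p)$.

\paragraph{Transition rate estimator.} Given $Z_j$, the variable $E^{(j)}_{M_j}/M_j$ has mean $1/\lambda_{Z_j}$ and bounded variance. So $\sum_jK_j(E^{(j)}_{M_j}/M_j-1/\lambda_{Z_j})$ has second moment $\lesssim nh^p$. Also $|1/\lambda_{Z_j}-1/\lambda_z|\lesssim h^\alpha$ when $K_j>0$. Using the Lipschitz map from the proof of Lemma \ref{lem:mse}, we get
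\[
\E\big[(\lambda_{n,z}-\lambda_z)^2\ind_\Omega\big]\lesssim h^{2\alpha}+\frac1{nh^p}.
\]

\paragraph{Transition probabilities.} Let $x\notin A$ and $\pi=p_z(x,y)$. On $\Omega$,
\[
p_{n,z}(x,y)-\pi=\frac{\sum_jK_j\big(N_j^{x,y}-p_{Z_j}(x,y)N_j^x\big)}{\sum_jK_jN_j^x}+\frac{\sum_jK_jN_j^x\big(p_{Z_j}(x,y)-\pi\big)}{\sum_jK_jN_j^x}.
\]
The second term is at most $C_Hh^\alpha$ in absolute value. Given $Z=u$ and $L$, the variable
\[
N^{x,y}-p_u(x,y)N^x=\sum_{i=1}^L\ind_{\{S\ge i,\,Y_{i-1}=x\}}\big(\ind_{\{Y_i=y\}}-p_u(x,y)\big)
\]
is a sum of martingale differences. It is therefore centred under $\P_u$, with second moment at most $p_u(x,y)\E_u[N^x]\lesssim\pi+h^\alpha$ when $\|u-z\|\le h$. Hence
\[
\E\big[(p_{n,z}(x,y)-\pi)^2\ind_\Omega\big]\lesssim h^{2\alpha}+\frac{\pi+h^\alpha}{nh^p}.
\]
Take $\eps=\tau^{-1}\vee h^\alpha\le1$ and $v=\Psi=h^{2\alpha}/\eps+1/(nh^p)$. Lemma \ref{lem:plug} applies and gives $\E[D_{1/\tau}(q_z,q_n)]\lesssim\Psi$. Part (i) follows from Proposition \ref{prop:freeze}.

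\paragraph{Truncation.} In part (ii), almost surely no individual with $K_j>0$ leaves $C_z$, so $C_z$ is closed for $q_n$. Proposition \ref{prop:closed} gives $\E[\I(f_{q_n})]\lesssim\Psi$, which is the case $k=\infty$.

For finite $k$, let $t_k=k/(e^2\lambda_{\max})$. If $t\le t_k$, then
\[
0\le f_{q_n}(t,x)-f^{(k)}_{T,n}(t,x)\le\lambda_{n,z}\sum_{i\ge k}e^{-\lambda_{n,z}t}\frac{(\lambda_{n,z}t)^i}{i!}\le\lambda_{\max}\frac{(\lambda_{\max}t)^k}{k!}\le\lambda_{\max}e^{-k}.
\]
For $t>t_k$ we only use $0\le f^{(k)}_{T,n}\le f_{q_n}$. Together these give
\[
|f^{(k)}_{T,n}-f_{q_z}|\le|f_{q_n}-f_{q_z}|+\lambda_{\max}e^{-k}\ind_{\{t\le t_k\}}+f_{q_z}\ind_{\{t>t_k\}} .
\]
The square of the middle term has integral $\lesssim e^{-k}$. From every state, the true chain enters $A\cup C_z$ within time $2\tau$ with probability at least $1/2$. Since $f_{q_z}\le\lambda_{\max}$,
\[
\int_{t_k}^\infty f_{q_z}(t,x)^2dt\le\lambda_{\max}\P_z(t_k<T<\infty\mid X_0=x)\le\lambda_{\max}2^{-\lfloor t_k/(2\tau)\rfloor}\lesssim e^{-ck/\tau}.
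\]
Summing over $x$ and using $\tau\ge1$ proves (ii).

\subsection{Proof of Theorem \ref{th:minimax}}

Let $\eps=\eps_n\vee\tau^{-1}$. By Lemma \ref{lem:rate}, $v_\eps\asymp R_n(\tau)$.

\paragraph{Upper bound.} The event $\Omega=\bigcap_{x\notin A}\Omega_x$ satisfies $\P(\Omega^c)\le d/n\lesssim v_\eps$. Either $\eps=1/\tau$ or $\eps=\eps_n=v_\eps$. Lemmas \ref{lem:mse} and \ref{lem:plug} give $\E[D_{1/\tau}(q_z,\hat q_\eps)]\lesssim v_\eps$, and Proposition \ref{prop:freeze} concludes.

\paragraph{Lower bound.} Fix $x^*\in A$ and write $\lambda=\lambda_{\max}$. To a function $g:\mathcal B\to[0,1]$ we associate the following model. The covariate is uniform on $\mathcal B$, the initial state is independent of it and uniform on $\X\setminus A$, and $L=1$. All jump rates equal $\lambda$, and
\[
p_u(x,x^*)=g(u),\qquad p_u(x,x)=1-g(u),\qquad x\notin A .
\]
Assumption $(\mathcal D)$ holds and the two observation schemes coincide. For $x\notin A$ the target is $\lambda g(z)e^{-\lambda g(z)t}$, and $\tau_z=1/(\lambda g(z))$ if $g(z)>0$. The law of an observation depends on $g$ only through the Bernoulli variable $\delta$, which has parameter $g(Z)$.

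Let $\varphi:\mathbb{R}^p\to[0,1]$ be a fixed smooth function supported in the unit ball, with $\varphi(0)=1$. With $h=h_\eps$, take
\[
g_0(u)=\frac\eps\lambda+b\|u-z\|^2,\qquad g_1(u)=g_0(u)+bh^\alpha\varphi\Big(\frac{u-z}h\Big).
\]
For large $n$ we have $h\le\rho$ and $\eps/\lambda\le1/2$. If the constant $b>0$ is small enough, both functions are at most $3/4$ and both models satisfy $(\mathcal H)$. They belong to $\mathcal M(\tau)$, because $\lambda g_i(z)\ge\eps\ge1/\tau$.

For $\|u-z\|\le h$ we have $g_0(u)\gtrsim\eps+\|u-z\|^\beta$. This is immediate if $\beta=2$, and it follows from $h^\alpha\le\eps$ if $\beta=\alpha$. Let $\P^0,\P^1$ be the laws of the sample. Bounding the Kullback--Leibler divergence of Bernoulli laws by their $\chi^2$ divergence, we get
\[
\mathrm{KL}(\P^1,\P^0)\le\frac n{|\mathcal B|}\int_{\mathcal B}\frac{(g_1-g_0)^2}{g_0(1-g_0)}\,du\lesssim nh^{2\alpha}J(h,\eps)=1 .
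\]
Let $f_0,f_1$ be the two targets at a fixed $x\notin A$. By \eqref{eq:expo} and $h^\alpha\le\eps$,
\[
\|f_1-f_0\|_2^2=\frac{\lambda^2b^2h^{2\alpha}}{2(2\eps+\lambda bh^\alpha)}\gtrsim v_\eps .
\]
Every test between $\P^0$ and $\P^1$ has maximal error probability at least $\frac14e^{-\mathrm{KL}(\P^1,\P^0)}$ \cite[Theorem 2.2]{Tsy09}. Apply this to the test that selects the $f_i$ closest to $\hat f(\cdot,x)$. In one of the two models,
\[
\E[\I(\hat f)]\ge\frac1{16}\|f_1-f_0\|_2^2\,e^{-\mathrm{KL}(\P^1,\P^0)}\gtrsim v_\eps .
\]

\subsection{Proof of Theorem \ref{th:adapt}}

\paragraph{Selected levels.} Let $\Omega$ be the event on which all the $\Omega_x$ hold and
\[
|\hat p_{\eps'}(x,y)-p_z(x,y)|\le\frac{p_z(x,y)+\eps'}3\qquad\text{for all pairs }(x,y)\text{ and all }\eps'\in\mathcal G .
\]
Since $|\mathcal G|\lesssim\log n$, Lemmas \ref{lem:weights} and \ref{lem:mse} give $\P(\Omega^c)\lesssim1/n$. Fix a pair and put $\pi=p_z(x,y)$. On $\Omega$, no level $\eps'>2\pi$ is accepted, and every level $\eps'\le\pi/2$ in $\mathcal G$ is accepted. Three facts follow on $\Omega$.
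\begin{itemize}
\item[-] If $\pi=0$, then $\check p(x,y)=0$. In particular $C_z$ is closed for $\check q$.
\item[-] If no level is accepted, then $\pi<4\bar\eps_n$, since $\min\mathcal G<2\bar\eps_n$.
\item[-] Otherwise $\hat\eps$ belongs to the deterministic set $\mathcal G\cap(\pi/4,2\pi]$, which has at most three elements.
\end{itemize}

\paragraph{Risk bound.} Let $\eps=\eps_n\vee\tau^{-1}$. For $\eps'\in\mathcal G\cap(\pi/4,2\pi]$, Lemma \ref{lem:mse} gives
\[
\E\big[(\hat p_{\eps'}(x,y)-\pi)^2\ind_\Omega\big]\lesssim\eps'v_{\eps'}\le(2\pi+\eps)v_\eps .
\]
The last inequality uses $\eps'v_{\eps'}=h_{\eps'}^{2\alpha}\le\eps v_\eps$ if $\eps'\le\eps$, and $v_{\eps'}\le v_\eps$ otherwise. Let $\bar p$ equal $\check p$ on the pairs with an accepted level, and $p_z$ on the others. Since $v_1\le v_\eps$, Lemma \ref{lem:plug} applies to $\bar q=\hat\lambda_1\bar p$ and gives $\E[D_{1/\tau}(q_z,\bar q)]\lesssim v_\eps$.

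On $\Omega$, a pair without an accepted level contributes
\[
\frac{q_z(x,y)^2}{q_z(x,y)+1/\tau}\lesssim\min(\bar\eps_n,\tau\bar\eps_n^2)
\]
to $D_{1/\tau}(q_z,\check q)$. The other pairs contribute the same amount as to $D_{1/\tau}(q_z,\bar q)$. On $\Omega$ we apply Proposition \ref{prop:closed} with $F=C_z$, or Proposition \ref{prop:hell} if $\tau=\infty$. On $\Omega^c$ the loss is $\lesssim1$ by Proposition \ref{prop:hell}. This proves the first inequality of (i).

We have $v_\eps\ge\min(\eps_n,\tau\eps_n^2)$, because $h_\eps^\alpha\ge\eps_n$. This gives the bound $R_n(\tau)\log^4n$. If $\tau\le\theta_n^\gamma$, Lemma \ref{lem:rate} gives
\[
\eps_n=h_{\eps_n}^\alpha\lesssim h_{1/\theta_n}^\alpha\lesssim\theta_n^{-(1-\gamma)\alpha/(2\alpha+p)}\,h_{1/\tau}^\alpha .
\]
The power of $\theta_n$ absorbs the logarithms, so $\tau\bar\eps_n^2\lesssim\tau h_{1/\tau}^{2\alpha}\asymp R_n(\tau)$. This completes the proof of (i).

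\paragraph{Cost of adaptation.} We follow the constrained risk idea of Brown and Low \cite{BL96}. In the family of models from the previous proof, take
\[
g_0(u)=b\|u-z\|^\alpha,\qquad g_1(u)=b(\|u-z\|\vee h)^\alpha,\qquad nh^{\alpha+p}=b'\log n,
\]
with small constants $b,b'>0$. Both models satisfy $(\mathcal H)$, as $\alpha\le1$. In the first, every non-terminal state is cured at $z$. So $\tau_z=0$, the model lies in $\mathcal M(\tau_{\min})$, and its target is $f_0=0$. The second lies in $\mathcal M(\infty)$, and $\|f_1\|_2^2=\lambda bh^\alpha/2$. Since $g_1\ge g_0$,
\[
\mathrm{KL}(\P^1,\P^0)\le\frac n{|\mathcal B|}\int_{\mathcal B}g_1\log\frac{g_1}{g_0}\,du\lesssim nh^{\alpha+p}\int_{\|u\|\le1}\log\frac1{\|u\|}\,du\lesssim b'\log n .
\]
Fix $x\notin A$ and let $\Omega'=\{\|\hat f(\cdot,x)\|_2>\|f_1\|_2/2\}$. Put $\gamma_0=\frac{2\alpha}{2\alpha+p}-\frac\alpha{\alpha+p}>0$. The assumed risk bound and Markov's inequality give $\P^0(\Omega')\le n^{-\gamma_0}$ for all but finitely many $n$. The data processing inequality gives
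\[
\P^1(\Omega')\,\gamma_0\log n\le\mathrm{KL}(\P^1,\P^0)+\log2 .
\]
If $b'$ is small enough, then $\P^1(\Omega')\le1/2$ for large $n$. Outside $\Omega'$, the loss in the second model is at least $\|f_1\|_2^2/4$. The risk in that model is therefore at least $\lambda bh^\alpha/16\gtrsim(\log n/n)^{\alpha/(\alpha+p)}$, which proves (ii).

\end{document}
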